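\documentclass[conference]{IEEEtran}

\usepackage{amsfonts,amssymb,amsmath}

\newcommand{\hr}{{\mathcal H}}
\newcommand{\kr}{{\mathcal K}}
\newcommand{\fr}{{\mathcal F}}
\newcommand{\cn}{{\mathcal N}}
\newcommand{\cm}{{\mathcal M}}
\newcommand{\ce}{{\mathcal E}}
\newcommand{\cg}{{\mathcal G}}
\newcommand{\cl}{{\mathcal L}}
\newcommand{\ct}{{\mathcal T}}
\newcommand{\cs}{{\mathcal S}}
\newcommand{\crr}{{\mathcal R}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\A}{{\mathcal A}}
\newcommand{\fri}{{\mathfrak I}}
\newcommand{\frj}{{\mathfrak J}}
\newcommand{\fru}{{\mathfrak U}}
\newcommand{\bS}{{\mathbf S}}
\newcommand{\idn}{{\mathbf 1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\Ar}{\A_{\textup{r}}}
\newcommand{\Ad}{\A_{\textup{d}}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
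\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Entanglement Transmission Rates under Adversarial and under Memoryless Quantum Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compare the entanglement transmission capacity $\A$ of a finite arbitrarily varying quantum channel (AVQC) with the least quantum capacity $Q_*$ of a memoryless channel in its convex hull. For an AVQC with $m$ states and at most $L$ input and $L$ output qubits, deterministic codes achieve $\A/L\ge (Q_*/L)^{2m}$, up to a constant and a polylogarithmic factor that depend on $m$. The exponent cannot be lowered below $2$, even for $m=2$.

We also embed every finite compound channel into an AVQC. The embedding preserves the capacity up to an arbitrarily small error and up to the help of one antidegradable side channel. Hence for every $k$ there are AVQCs of arbitrarily small capacity in whose convex hull any $k$ channels can be served at rate one by a common code.

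Finally, symmetric side channels of unbounded size restore the classical minimax formula.
\end{abstract}

\section{\label{sec:introduction}Introduction}
We study how much an adversary gains over nature when the task is to transmit entanglement. A sender and a receiver agree on a code. An adversary who knows this code then picks, for each channel use, one member of a finite set $\fri$ of quantum channels.

One of his options is to draw the members independently from a fixed distribution. This produces a memoryless channel in the convex hull $\conv(\fri)$. The capacity is therefore at most the least quantum capacity $Q_*(\fri)$ in this hull. We ask how far below $Q_*(\fri)$ it can lie.

For classical channels with common randomness there is no gap, by the theorem of Blackwell, Breiman and Thomasian \cite{bbt}. The same holds for entanglement-assisted transmission over quantum channels \cite{bjk}. In both cases the reason is that mutual information is concave in the input and convex in the channel.

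Ahlswede, Bjelakovi\'c, Boche and N\"otzel \cite{abbn-isit}, \cite{abbn} showed that the random code capacity of an AVQC for entanglement transmission equals the capacity of the compound channel $\conv(\fri)$. They pointed out that the minimax argument is not available here. They also gave a sufficient condition for zero capacity, qc-symmetrizability, and left an exact condition open. Their conjecture that common randomness does not increase this capacity is discussed further in \cite{boche-noetzel}.

We bound the capacity from below by an explicit power of $Q_*(\fri)$, normalized by the number of qubits. The exponent depends on $|\fri|$. In the opposite direction we reverse the reduction of \cite{abbn-isit}: up to a side channel of zero capacity and a small error, every finite compound channel can be turned into an AVQC.

Several ideas are borrowed. The combination of codes in Section \ref{subsec:routing} comes from quantum secret sharing \cite{gottesman}, \cite{hayden-may}. Simulated channel outputs are used as side systems as in the work of Smith, Smolin and Winter \cite{ssw}. The embedding rests on the non-convexity found by Smith and Yard \cite{smith-yard} and on a variant of the retrocorrectable and rocket channels \cite{bdss}, \cite{smith-smolin}. Its converse part uses an estimate in the style of entanglement sampling \cite{dfw}.

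Section \ref{sec:notation} collects notation, and Section \ref{sec:codes} recalls the capacities and the coding theorems we need. The results are stated in Section \ref{sec:main} and proved for random codes in Section \ref{sec:proofs}. Section \ref{sec:symmetrizability} carries them over to deterministic codes.

\section{\label{sec:notation}Notation and conventions}
Hilbert spaces are complex and of finite dimension. We write $\cs(\hr)$ for the states on $\hr$ and $\mathcal C(\hr,\kr)$ for the channels with input space $\hr$ and output space $\kr$. Logarithms have base two, $S$ is the von Neumann entropy, $D(\cdot\|\cdot)$ the relative entropy and $h$ the binary entropy.

Capital letters denote quantum systems. In particular $A$ is a channel input, $B$ an output and $R$ a reference. We set
\[ I(R\rangle B):=S(B)-S(RB). \]
The coherent information $I_c(\rho,\cn)$ is the value of $I(R\rangle B)$ after $\cn$ has acted on a purification of $\rho$. The following facts are standard.
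\begin{itemize}
\item[(F1)] $I(R\rangle B)$ is additive on product states and does not increase under channels on $B$. If part of $B$ is classical, $I(R\rangle B)$ is the average of its conditional values.
\item[(F2)] $I(R\rangle B)$ is convex in the state. On a mixture with weights $1-\eps,\eps$ it is at least the average minus $h(\eps)$.
\item[(F3)] $0\le I(R\rangle BW)-I(R\rangle B)\le 2\log\dim W$. Hence exchanging the channel that acts on one input $A$ changes $I(R\rangle BW)$ by at most $2\log\dim A$.
\item[(F4)] $I(R\rangle B)+I(R\rangle B')\le0$, with equality if $RBB'$ is pure.
\item[(F5)] On states at trace distance $\eps$ the values of $I(R\rangle B)$ differ by at most $2\eps\log\dim R+2$ \cite{winter}.
\end{itemize}
A channel $\ce$ is \emph{antidegradable} if there is a channel with two outputs whose marginals both equal $\ce$. Such a channel has quantum capacity zero by (F4).

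\section{\label{sec:codes}Codes and capacities}
Let $\fri=\{\cn_s\}_{s\in\bS}\subset\mathcal C(\hr,\kr)$ be finite. For $s^l\in\bS^l$ put $\cn_{s^l}:=\cn_{s_1}\otimes\dots\otimes\cn_{s_l}$. For a distribution $q$ on $\bS$ put $\cn_q:=\sum_sq(s)\cn_s$, and likewise for distributions on $\bS^l$.

An $(l,k_l)$-code consists of an encoder $\cP^l\in\mathcal C(\fr_l,\hr^{\otimes l})$ and a decoder $\crr^l\in\mathcal C(\kr^{\otimes l},\fr_l)$, where $\dim\fr_l=k_l$. Its fidelity on $s^l$ is the entanglement fidelity $F_e(\pi_{\fr_l},\crr^l\circ\cn_{s^l}\circ\cP^l)$ of the maximally mixed state $\pi_{\fr_l}$. The larger decoder range allowed in \cite{abbn-isit} makes no difference, since it can be mapped back to $\fr_l$ without lowering $F_e$. A random code is a probability measure on codes, and its fidelity is the average.

\begin{definition}
The capacity $\Ar(\fri)$ is the supremum of $\liminf_l\frac1l\log k_l$ over all sequences of random codes whose fidelity tends to one uniformly in $s^l\in\bS^l$. The capacity $\Ad(\fri)$ is defined in the same way with deterministic codes.
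\end{definition}

For an arbitrary set $\frj$ of channels, the compound capacity $Q(\frj)$ is defined with deterministic codes whose fidelity on $\cn^{\otimes l}$ tends to one uniformly in $\cn\in\frj$. We write $Q(\cn):=Q(\{\cn\})$ and
\[ Q_*(\fri):=\min_{\cn\in\conv(\fri)}Q(\cn). \]
The minimum exists because $Q$ is continuous \cite{leung-smith}.

Let $C_{\textup{det}}(\fri)$ be the deterministic capacity for classical messages under the average error criterion. The AVQC $\fri$ is \emph{symmetrizable} if for all $l$ and all finitely many $\rho_1,\dots,\rho_n\in\cs(\hr^{\otimes l})$ there are distributions $p_1,\dots,p_n$ on $\bS^l$ with $\cn_{p_i}(\rho_j)=\cn_{p_j}(\rho_i)$ for all $i,j$.

\begin{theorem}[\cite{bbn}, \cite{abbn-isit}, \cite{abbn}]\label{known}
For every set $\frj\subset\mathcal C(\hr,\kr)$,
\begin{equation}\label{eq:compound}
Q(\frj)=\lim_{l\to\infty}\frac1l\max_{\rho\in\cs(\hr^{\otimes l})}\inf_{\cn\in\frj}I_c(\rho,\cn^{\otimes l}),
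\end{equation}
and the limit is the supremum over $l$. For every finite AVQC $\fri$:
\begin{enumerate}
\item $\Ar(\fri)=Q(\conv(\fri))$.
\item If $C_{\textup{det}}(\fri)>0$, then $\Ad(\fri)=\Ar(\fri)$.
\item $C_{\textup{det}}(\fri)=0$ holds exactly if $\fri$ is symmetrizable.
\end{enumerate}
\end{theorem}

The capacity of a channel $\cn$ with symmetric side channels is
\begin{equation}\label{eq:qss}
Q_{\textup{ss}}(\cn)=\sup_\psi\tfrac12\big[I(R\rangle BW_0)+I(R\rangle BW_1)\big].
\end{equation}
Here $\psi$ ranges over pure states on $RAW_0W_1$ of any finite dimension, and $\cn$ maps $A$ to $B$. The function $Q_{\textup{ss}}$ is additive under tensor products, dominates $Q$, and vanishes on antidegradable channels \cite{ssw}.

\section{\label{sec:main}Main results}
Our first theorem limits the advantage of the adversary.

\begin{theorem}\label{lower-bound}
Let $\fri\subset\mathcal C(\hr,\kr)$ be an AVQC with $m<\infty$ states and $Q_*(\fri)>0$. Put $L:=\log\max\{\dim\hr,\dim\kr\}$ and $\delta:=Q_*(\fri)/L$. Then $\Ad(\fri)=\Ar(\fri)$ and
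\begin{equation}\label{eq:main}
\frac{\delta^2}{7}\left(\frac{\delta}{24\log(4/\delta)}\right)^{2m-2}\le\frac{\Ad(\fri)}{L}\le\delta .
\end{equation}
\end{theorem}

\emph{\underline{Remark}. In particular, a finite AVQC has $\Ad(\fri)=0$ exactly if some channel in $\conv(\fri)$ has quantum capacity zero. This is not a single-letter test. The capacity $Q$ is regularized, and it is uncomputable in general \cite{uncomputable}. The point of (\ref{eq:main}) is that it does not depend on the block lengths needed to approach the capacities $Q(\cn)$.}

Part 1 of Theorem \ref{known} reduces AVQCs to convex compound channels. Our second theorem leads from arbitrary finite compound channels back to AVQCs.

\begin{theorem}[Embedding]\label{embedding}
Let $\cm_1,\dots,\cm_m\in\mathcal C(\hr,\kr)$, $\bS:=\{1,\dots,m\}$ and $\eps>0$. There are an AVQC $\fri=\{\cn_s\}_{s\in\bS}$ and an antidegradable channel $\ce$ such that
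\begin{equation}\label{eq:embedding}
Q(\{\cm_s\}_{s\in\bS})\le\Ad(\fri)\le Q(\{\cm_s\otimes\ce\}_{s\in\bS})+\eps ,
\end{equation}
and $\Ad(\fri)=\Ar(\fri)$. Moreover, for every nonempty $T\subset\bS$,
\begin{equation}\label{eq:embedding-parts}
Q\big(\{\cn_q:\max_{s\in T}q(s)=\max_{s\in\bS}q(s)\}\big)\ge Q(\{\cm_s\}_{s\in T}).
\end{equation}
\end{theorem}

Thus the capacity is preserved up to $\eps$ whenever antidegradable side channels do not help the compound channel. We deduce that no fixed number of memoryless channels accounts for the strength of an adversary.

\begin{corollary}\label{gap}
\begin{enumerate}
\item For every $k\ge1$ and $\eps>0$ there is a finite AVQC $\fri$ with $\Ar(\fri)\le\eps$ such that $Q(\frj)\ge1$ for every set $\frj$ of $k$ channels in $\conv(\fri)$.
\item There are AVQCs with two states for which, in the notation of Theorem \ref{lower-bound}, $\delta\to0$ and $\Ar(\fri)/L=O(\delta^2\log(1/\delta))$.
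\end{enumerate}
\end{corollary}

\emph{\underline{Remark}. For $m\ge2$ the best exponent in (\ref{eq:main}) therefore lies between $2$ and $2m$. We do not determine it, and we do not know whether it has to grow with $m$.}

One ingredient of Theorem \ref{lower-bound} is sharp.

\begin{theorem}\label{helly}
Let $\fru_1,\dots,\fru_m\subset\mathcal C(\hr,\kr)$ be nonempty and $2\le k\le m$. Then
\[ Q\Big(\bigcup_{i=1}^m\fru_i\Big)\ge\frac{k(k-1)}{m(m-1)}\,\min_{|T|=k}Q\Big(\bigcup_{i\in T}\fru_i\Big). \]
The factor is optimal for all $k$ and $m$, even if each $\fru_i$ is a single channel.
\end{theorem}

Finally, a channel of capacity zero removes the gap. Let $\mathcal V_n$ take two $n$-qubit systems and deliver one of them, selected by a fair coin, together with the value of the coin. This channel is antidegradable. Put $\fri\otimes\mathcal V_n:=\{\cn_s\otimes\mathcal V_n\}_{s\in\bS}$.

\begin{theorem}\label{assisted}
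For every finite AVQC $\fri$,
\[ \sup_n\Ad(\fri\otimes\mathcal V_n)=\min_{\cn\in\conv(\fri)}Q_{\textup{ss}}(\cn). \]
\end{theorem}

\section{\label{sec:proofs}Proofs}
In this section we prove all statements with $\Ar$ in place of $\Ad$. Theorem \ref{derandomization} below shows that the two capacities agree.

We first explain how codes for subsets of a compound channel can carry auxiliary systems. This gives the inequality in Theorem \ref{helly} and then Theorem \ref{lower-bound}. Next we construct the embedding and derive its consequences. Theorem \ref{assisted} comes last.

\subsection{\label{subsec:routing}Routing of auxiliary systems}
\begin{lemma}\label{averaging}
Let $\omega_u$ be finitely many states on $RA^l$ with probabilities $p_u$. Then
\[ l\,Q(\frj)\ge\inf_{\cn\in\frj}\sum_up_u\,I(R\rangle B^l)_{\cn^{\otimes l}(\omega_u)}. \]
\end{lemma}
\begin{IEEEproof}
By (F2) we may split the $\omega_u$ into pure states. Each term is then a coherent information. Take the tensor product of $\lfloor np_u\rfloor$ copies of each $\omega_u$, and fill up to $nl$ channel uses with a pure input. Insert its input marginal in (\ref{eq:compound}) and let $n\to\infty$. The rounding error is uniform in $\cn$, because each term has modulus at most $l\log\dim\hr$.
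\end{IEEEproof}

We use compound codes in the following form. Let $r<Q(\fru)$, and take codes for $\fru$ with $k_l\ge2^{lr}$ and fidelity tending to one. The sender applies a uniformly random Weyl operator $w_u$ on $\fr_l$ before encoding, and the receiver applies $w_u^*$ after decoding. Averaged over $u$, the resulting map is a mixture of Weyl conjugations in which the identity has weight $F_e$.

This \emph{twirled code} therefore transmits any system of dimension at most $2^{lr}$, with all its correlations. The error in trace distance tends to zero uniformly on $\fru$.

\begin{lemma}[Routing]\label{routing}
Let $\fru_1,\dots,\fru_t$ be sets of channels with $Q(\fru_i)>0$, and let $\psi$ be a state on $RA^aW_1\dots W_t$, where $a\ge0$ and $\dim W_i\ge2$. For each $\cn\in\frj$ let $W(\cn)$ consist of some of the $W_i$ with $\cn\in\fru_i$. Then
\[ Q(\frj)\ge\frac{\inf_{\cn\in\frj}I(R\rangle B^aW(\cn))_{\cn^{\otimes a}(\psi)}}{a+\sum_i(\log\dim W_i)/Q(\fru_i)} . \]
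\end{lemma}
\begin{IEEEproof}
Fix $0<r_i<Q(\fru_i)$ and prepare $\psi^{\otimes n}$. The $na$ systems $A$ enter the channel directly. The system $W_i^n$ is encoded by a twirled code for $\fru_i$ into $\lceil n(\log\dim W_i)/r_i\rceil$ further inputs. Let $\omega_u$ be the resulting state, where $u$ lists the Weyl operators.

Let $\cn\in\frj$. By (F1), the average in Lemma \ref{averaging} is the coherent information of a receiver who also holds $u$. Let him decode the blocks belonging to $W(\cn)$ and then discard $u$ and the other encoded blocks. The result is within trace distance $o(1)$ of $n$ copies of the state $\cn^{\otimes a}(\psi)$ on $RB^aW(\cn)$.

By (F1) and (F5), the average is at least $nI(R\rangle B^aW(\cn))-o(n)$, uniformly in $\cn$. Apply Lemma \ref{averaging}, let $n\to\infty$, and then let $r_i\to Q(\fru_i)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the inequality in Theorem \ref{helly}]
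Let $r_j$ be the least capacity of a union of $j$ of the sets. It suffices to show $r_j\ge\frac{j-2}{j}r_{j-1}$ for $j\ge3$, because
\[ \prod_{j=k+1}^m\frac{j-2}{j}=\frac{k(k-1)}{m(m-1)}. \]
We may assume $r_{j-1}>0$ and consider $\fru_1,\dots,\fru_j$.

Let $W_1,\dots,W_j$ have dimension $j$, with shift operator $\mathsf X$ and phase operator $\mathsf Z$. The operators $\mathsf X^{\otimes j}$ and $\mathsf Z^{\otimes j}$ commute, and their common fixed space has dimension $j^{j-2}$. Every nontrivial Weyl operator on a single $W_i$ fails to commute with one of them. So this stabilizer code corrects the erasure of any one $W_i$.

Let $\psi$ be maximally entangled between $R$ and the code. Apply Lemma \ref{routing} with $a=0$, assigning to $W_i$ the union of all $\fru_{i'}$ with $i'\le j$, $i'\ne i$. A channel in $\fru_i$ receives all systems but $W_i$. The numerator is $(j-2)\log j$, and the denominator is at most $j(\log j)/r_{j-1}$.
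\end{IEEEproof}

\subsection{\label{subsec:lower}The lower bound}
Let $L$ be as in Theorem \ref{lower-bound}. A set $\fru$ of channels is an \emph{$\eps$-cell with centre $\cm$} if each of its members has the form $(1-\eps)\cm+\eps\cm'$ for some channel $\cm'$. Put $\gamma(\eps):=2\eps L+h(\eps)$.

Replacing $\cm$ by $\cn\in\fru$ in one position at a time, as in \cite{leung-smith}, we obtain from (F2) and (F3), for every state on $RA^aW$,
\begin{equation}\label{eq:continuity}
I(R\rangle B^aW)_{\cn^{\otimes a}}\ge I(R\rangle B^aW)_{\cm^{\otimes a}}-a\gamma(\eps).
\end{equation}

The next lemma is the step where convexity of the hull enters. It turns a code for the midpoint of two channels into a common code for both.

\begin{lemma}[Two cells]\label{two-cells}
Let $\fru_0,\fru_1$ be $\eps$-cells with centres $\cm_0,\cm_1$. Suppose that $\cm_0$, $\cm_1$ and $\bar\cm:=\frac12(\cm_0+\cm_1)$ all have quantum capacity at least $r+\gamma(\eps)$, where $r>0$. Then
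\[ Q(\fru_0\cup\fru_1)\ge\frac{r^2}{r+3L}. \]
\end{lemma}
\begin{IEEEproof}
By (\ref{eq:compound}) and (\ref{eq:continuity}) we have $Q(\fru_0),Q(\fru_1)\ge r$.

Fix $0<\eta<r$ and put $v:=r+\gamma(\eps)-\eta$. Choose $l$ and a pure state $\phi$ on $RA^l$ whose coherent information under $\bar\cm^{\otimes l}$ is at least $lv$. For $T\subset\{1,\dots,l\}$ let $g(T)$ be its coherent information when $\cm_0$ acts on the positions in $T$ and $\cm_1$ on those in $T^c$. By (F2) the mean of $g$ over all $T$ is at least $lv$. Hence some $T$ satisfies
\begin{equation}\label{eq:pattern}
g(T)+g(T^c)\ge2lv .
\end{equation}

Let $V:A\to BE$ be a Stinespring isometry of $\cm_1$ with $\log\dim E\le2L$. The sender prepares two copies of $\phi$. She applies $V$ to the positions $T^c$ of the first copy and to the positions $T$ of the second. This leaves $l$ unused inputs $A$. She puts the $l$ systems $B$ produced by $V$ into $W_0$ and the $l$ systems $E$ into $W_1$.

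Suppose that $\cm_0$ acts on the unused inputs and the receiver holds $W_0$. Then the two copies contribute $g(T)$ and $g(T^c)$.

Suppose instead that $\cm_1$ acts and the receiver holds $W_1$. Then they contribute
\[ I(R\rangle B_TE_{T^c})+I(R\rangle E_TB_{T^c}). \]
Both terms are evaluated on the pure state $V^{\otimes l}\phi$, so their sum is zero by (F4).

Add two more copies of $\phi$, treated in the same way with the indices $0$ and $1$ exchanged. We obtain a state $\psi$ with $a=2l$ inputs and $\log\dim W_i\le3Ll$. By (\ref{eq:pattern}),
\[ I(R\rangle B^{2l}W_i)_{\cm_i^{\otimes2l}(\psi)}\ge2lv\qquad(i=0,1). \]
By (\ref{eq:continuity}), every channel in $\fru_i$ gives at least $2l(r-\eta)$. Lemma \ref{routing} yields
\[ Q(\fru_0\cup\fru_1)\ge\frac{2l(r-\eta)}{2l+6Ll/r}. \]
The block length cancels, and we let $\eta\to0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{lower-bound}]
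The upper bound and the case $m=1$ follow from Theorem \ref{known}. Let $m\ge2$. Note that $L\ge1$ and $0<\delta\le1$.

Put $x:=\log(4/\delta)\ge2$, $t_0:=8x/\delta=2x2^x$ and $t:=\lceil t_0\rceil$. We have
\[ \log(4et_0)=\log(8e)+\log x+x\le4x. \]
Also $h(1/t)\le\frac1t\log(et)$, and $\frac1t\log(4et)$ decreases for $t\ge1$. Therefore
\[ \gamma(1/t)\le L\,\frac{\log(4et_0)}{t_0}\le\frac{\delta L}{2}. \]
Since $t_0\ge16$, we also have $et\le\frac{17}{16}et_0\le24x/\delta$.

For each vector $z=(z_s)_{s\in\bS}$ of nonnegative integers with sum $(t-1)(m-1)$ put
\[ \fru_z:=\{\cn_q:\ t(m-1)q(s)\ge z_s\ \text{for all }s\}. \]
This is a $\frac1t$-cell. Its centre is $\cn_{q'}$ with $q'$ proportional to $z$. The cells cover $\conv(\fri)$, because
\[ \sum_s\lfloor t(m-1)q(s)\rfloor\ge t(m-1)-(m-1). \]
Their number is $N=\binom{t(m-1)}{m-1}\le(et)^{m-1}$.

All centres and their midpoints lie in $\conv(\fri)$. So Lemma \ref{two-cells} applies with $r=\delta L/2$, and every union of two cells has capacity at least
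\[ \frac{\delta^2L}{2(\delta+6)}\ge\frac{\delta^2L}{14}. \]
Theorem \ref{helly} with $k=2$ gives $\Ar(\fri)=Q(\conv(\fri))\ge\delta^2L/(7N^2)$. This implies (\ref{eq:main}).
\end{IEEEproof}

\subsection{\label{subsec:embedding}Embedding of compound channels}
We attach to $\cm_s$ a channel $\cg_s$ that is of little use while the adversary keeps $s$ fixed, but transmits qubits as soon as he varies it.

A \emph{unit of size $n$} consists of a qubit $G$ and two $n$-qubit systems $X,Y$. We use three channels on a unit.
\begin{itemize}
\item The \emph{lock} $\cl_n$ draws $P$ uniformly from $\{\idn,\sigma_x,\sigma_y,\sigma_z\}^{\otimes n}$ and measures $P$ on $X$. On the result $(-1)^x$ it applies $\sigma_z^x$ to $G$. It outputs $G$ and the label $P$, and discards $x$, $X$ and $Y$.
\item The \emph{relay} $\ct_n$ dephases $G$ completely in the $\sigma_z$ basis, outputs it, and discards $X$. It also outputs a fair coin, which decides whether $Y$ is delivered or discarded.
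\item The channel $\Delta$ outputs only the dephased qubit $G$.
\end{itemize}
The relay is antidegradable: copy the dephased bit and give $Y$ to one of two receivers at random. The channel $\Delta$ is obtained from the relay by discarding outputs.

The next lemma says that a lock is hardly better than $\Delta$ if all other systems are small compared to $X$.

\begin{lemma}\label{lock}
Let $n\ge2$, and let $\rho$ be a state on $RW$ and $l$ units of size $n$, with $\log\dim(RWG^l)\le yl$. Then
\begin{multline*}
I(R\rangle WG^lP^l)_{\cl_n^{\otimes l}(\rho)}\\
\le I(R\rangle WG^l)_{\Delta^{\otimes l}(\rho)}+l\,\frac{y\log n+2}{n}.
\end{multline*}
\end{lemma}
\begin{IEEEproof}
Put $Z:=RWG^l$ and $\sigma:=\rho_Z$. Inverses of $\sigma$ are taken on its support.

Fix the labels $P_1,\dots,P_l$. For $T\subset\{1,\dots,l\}$ put $P_T:=\bigotimes_{i\in T}P_i$ and $a_T:=\tr_{X_T}(P_T\,\rho_{X_TZ})$. After the measurements, the outcomes and $Z$ are in the state
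\[ \tau=\sum_{x^l}|x^l\rangle\langle x^l|\otimes2^{-l}\sum_T(-1)^{\sum_{i\in T}x_i}a_T . \]

Let $\omega$ be the output of the locks on $Z$, and let $\bar\omega$ be $\omega$ with $G^l$ dephased. Then $\bar\omega=\Delta^{\otimes l}(\rho)$. Dephasing does not decrease $S(WG^l)$, so
\[ I(R\rangle WG^l)_\omega-I(R\rangle WG^l)_{\bar\omega}\le S(\bar\omega)-S(\omega)=D(\omega\|\bar\omega). \]

Applying the phases and discarding $x^l$ maps $\tau$ to $\omega$, and it maps $2^{-l}\idn\otimes\sigma$ to $\bar\omega$. The relative entropy is monotone under channels and is bounded by the sandwiched R\'enyi divergence of order two \cite{renyi}. With Parseval's identity this gives
\[ D(\omega\|\bar\omega)\le\log\sum_T\beta_T,\qquad\beta_T:=\tr\big(\sigma^{-1/2}a_T\sigma^{-1/2}a_T\big). \]

Since $-\sigma\le a_T\le\sigma$ and $\|a_T\|_1\le1$, we have $\beta_T\le1$. Averaging over the labels and using the orthogonality of the Pauli operators, we also get
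\begin{align*}
\mathbb E\,\beta_T&=2^{-n|T|}\,\tr\big(\sigma^{-1/2}\rho_{X_TZ}\,\sigma^{-1/2}\rho_{X_TZ}\big)\\
&\le2^{-n|T|}\,\tr\big(\sigma^{-1}\rho_{X_TZ}\big)\le2^{yl-n|T|}.
\end{align*}
Hence $\mathbb E\,\beta_T\le2^{\theta(yl-n|T|)}$ for every $\theta\in[0,1]$. By Jensen's inequality,
\[ \mathbb E\,D(\omega\|\bar\omega)\le\theta yl+l\log(1+2^{-\theta n}). \]
Choose $\theta=(\log n)/n$ and use $\log(1+1/n)\le2/n$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{embedding}]
We may assume $m\ge2$ and $d:=\dim\hr\ge2$. Put $c:=\lceil8\log d\rceil$. For each level $j=1,\dots,m-1$ take $c$ units of a size $n_j\ge2$ to be chosen below. Define
\[ \cg_s:=\bigotimes_{j<s}\ct_{n_j}^{\otimes c}\otimes\bigotimes_{j\ge s}\cl_{n_j}^{\otimes c},\qquad\cn_s:=\cm_s\otimes\cg_s . \]
The outputs for different $s$ are placed in orthogonal subspaces, so the receiver learns $s$. The channel $\ce:=\cg_m$ consists of relays only and is antidegradable.

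\emph{Lower bounds.} Let $l$ be even and $\rho\in\cs(\hr^{\otimes l})$. Feed $\rho$ to the channels $\cm_s$, and group the channel uses into pairs. In every unit and every use, let $G$ be maximally entangled with a reference qubit. Let $X$ be maximally entangled with the system $Y$ of the same unit in the other use of the pair.

Given $s^l$, the input and the channel factorize over $\rho$ and these triples $(G,X,Y)$. So the coherent informations add.

Every triple contributes at least $0$, because $G$ and its reference end in a mixture of two Bell states. If $G,X$ pass through a lock and the partner $Y$ is delivered, the triple contributes $1$. Indeed, the receiver measures the transpose of $P$ on $Y$, obtains $x$, and undoes the phase.

For a pair of uses with states $s,s'$, exactly $|s-s'|$ levels have a lock in one use and a relay in the other. The units of this pair therefore contribute at least $\frac c2|s-s'|$.

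Now let the states be drawn independently from $q$, and let $q$ attain its maximum at $s_0\in T$. Then
\[ \mathbb E|s-s'|\ge1-\sum_sq(s)^2\ge1-q(s_0). \]
By (F3), each position with $s_i\ne s_0$ lowers the contribution of $\rho$ by at most $2\log d$. With (F1) we obtain
\begin{align*}
I(R\rangle B^l)_{\cn_q^{\otimes l}}&\ge I_c(\rho,\cm_{s_0}^{\otimes l})+l(1-q(s_0))\Big(\frac c4-2\log d\Big)\\
&\ge\min_{s\in T}I_c(\rho,\cm_s^{\otimes l}).
\end{align*}
By (\ref{eq:compound}) this proves (\ref{eq:embedding-parts}). The case $T=\bS$ is the first inequality in (\ref{eq:embedding}).

\emph{Upper bound.} Apart from classical labels, $\cn_1$ outputs $b:=\log\dim\kr+c(m-1)$ qubits. Hence $\Ar(\fri)\le Q(\fri)\le Q(\cn_1)\le b$.

We may assume $Q(\fri)>0$. Fix $0<r<Q(\fri)$. Encode half of a maximally entangled state of dimension $\lfloor2^{lr}\rfloor$ with a twirled code for the compound channel $\fri$. This gives states $\omega_u$ with $\log\dim R\le bl$. By (F1) and (F5),
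\begin{equation}\label{eq:code}
\sum_up_u\,I(R\rangle B^l)_{\cn_s^{\otimes l}(\omega_u)}\ge lr-o(l)\qquad(s\in\bS).
\end{equation}

Fix $s$. We replace the locks in $\cg_s$ by $\Delta$, one unit at a time and in all $l$ uses at once. When a unit of level $j\ge s$ is treated, condition on $u$, on the coins of the relays and on the labels of the other locks.

All relays have levels below $j$. So the reference and the remaining outputs, including the qubits $G$ of this unit, comprise at most $y_jl$ qubits, where
\[ y_j:=2b+c\sum_{i<j}n_i . \]
By Lemma \ref{lock}, all replacements together lower the left side of (\ref{eq:code}) by at most $l\xi$, where
\begin{equation}\label{eq:xi}
\xi:=c\sum_{j=1}^{m-1}\frac{y_j\log n_j+2}{n_j}.
\end{equation}

The channel that remains is obtained from $\cm_s\otimes\ce$ by discarding outputs. Thus (F1) and Lemma \ref{averaging} give $Q(\{\cm_s\otimes\ce\}_{s\in\bS})\ge r-\xi$. Letting $r\to Q(\fri)$ yields
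\begin{equation}\label{eq:upper}
\Ar(\fri)\le Q(\{\cm_s\otimes\ce\}_{s\in\bS})+\xi .
\end{equation}
The number $y_j$ depends only on $n_1,\dots,n_{j-1}$. So the sizes can be chosen one after the other such that $\xi\le\eps$.
\end{IEEEproof}

\subsection{\label{subsec:switch}The switch}
Let $m\ge2$ and $1\le k\le m$. The input of the \emph{switch} $\cm_s$ consists of a qubit $J$ and a control system. The control has a basis indexed by the $k$-element subsets $U$ of $\bS=\{1,\dots,m\}$. The channel measures the control and outputs $U$. It delivers $J$ if $s\in U$ and erases it otherwise.

\begin{lemma}\label{switch}
We have $Q(\{\cm_s\}_{s\in T})\ge1$ whenever $1\le|T|\le k$. For every antidegradable $\ce$,
\[ Q(\{\cm_s\otimes\ce\}_{s\in\bS})\le\frac{k(k-1)}{m(m-1)}. \]
\end{lemma}
\begin{IEEEproof}
For the first claim set the control to some $U\supset T$.

For the second take any input for $l$ uses and condition on the results $U_1,\dots,U_l$. Their distribution does not depend on $s$. Put $T_s:=\{i:s\in U_i\}$. Let $F,F'$ be the two outputs of an extension of $\ce^{\otimes l}$. For $s\ne s'$, (F4) and (F3) give
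\[ I(R\rangle J_{T_s}F)+I(R\rangle J_{T_{s'}}F')\le2|T_s\cap T_{s'}| . \]
Summed over the $\binom m2$ pairs, the right side equals $2l\binom k2$. Average over $U_1,\dots,U_l$. The least of the $m$ coherent informations is then at most $l\binom k2/\binom m2$, and (\ref{eq:compound}) applies.
\end{IEEEproof}

With $\ce$ trivial, the lemma shows that the factor in Theorem \ref{helly} is optimal.

\begin{IEEEproof}[Proof of Corollary \ref{gap}]
Embed the switch. Given $k$ distributions, let $T$ contain one most likely letter of each. By (\ref{eq:embedding-parts}) and Lemma \ref{switch}, the corresponding channels have compound capacity at least $1$. By (\ref{eq:upper}),
\[ \Ar(\fri)\le\frac{k(k-1)}{m(m-1)}+\xi . \]
Choosing $m$ large and then $\xi$ small proves the first claim.

For the second take $m=2$, $k=1$ and $n_1=n\to\infty$. The numbers $b,c,y_1$ are constants, $L=\Theta(n)$ and $1\le Q_*(\fri)\le b$. So $\delta=\Theta(1/n)$. By (\ref{eq:xi}) we have $\Ar(\fri)=O((\log n)/n)$, and the claim follows.
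\end{IEEEproof}

\subsection{\label{subsec:assisted}Symmetric side channels}
\begin{IEEEproof}[Proof of Theorem \ref{assisted}]
For every $\cn\in\conv(\fri)$,
\[ \Ar(\fri\otimes\mathcal V_n)\le Q(\cn\otimes\mathcal V_n)\le Q_{\textup{ss}}(\cn\otimes\mathcal V_n)=Q_{\textup{ss}}(\cn). \]

For the other direction let $f(\psi,\cn)$ be the expression under the supremum in (\ref{eq:qss}). It is continuous in $\cn$, and convex in $\cn$ by (F2).

Given state vectors $\psi_0,\psi_1$ and $\lambda\in[0,1]$, embed them in common spaces and form
\[ \psi:=\sqrt{1-\lambda}\,\psi_0\otimes|00\rangle+\sqrt\lambda\,\psi_1\otimes|11\rangle . \]
Attach one of the new qubits to $W_0$ and the other to $W_1$. Each of them is classical once the other is traced out. Hence
\[ f(\psi,\cdot)=(1-\lambda)f(\psi_0,\cdot)+\lambda f(\psi_1,\cdot). \]

The functions $f(\psi,\cdot)$ thus form a convex set of continuous convex functions on the compact convex set $\conv(\fri)$. For such a set, Fan's minimax theorem \cite{fan} gives
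\[ \sup_\psi\min_\cn f(\psi,\cn)=\min_\cn\sup_\psi f(\psi,\cn)=\min_\cn Q_{\textup{ss}}(\cn). \]

Fix $\psi$ and take $n$ so large that $W_0$ and $W_1$ fit into $n$ qubits each. Then $f(\psi,\cn)$ is a coherent information of one use of $\cn\otimes\mathcal V_n$. By Theorem \ref{known}, $\Ar(\fri\otimes\mathcal V_n)\ge\min_\cn f(\psi,\cn)$.
\end{IEEEproof}

\section{\label{sec:symmetrizability}Symmetrizability}
It remains to remove the common randomness. By Theorem \ref{known}, this can fail only for symmetrizable AVQCs. We show that these have $\Ar(\fri)=0$. The reason is that a sequence $s^l$ is too short to describe a typical vector of a code space of exponential dimension.

\begin{theorem}\label{derandomization}
Let $\fri=\{\cn_s\}_{s\in\bS}$ be finite and symmetrizable. Then every random $(l,k_l)$-code has fidelity at most $l|\bS|/k_l$ on some $s^l\in\bS^l$. Consequently $\Ad(\fri)=\Ar(\fri)$ holds for every finite AVQC.
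\end{theorem}
\begin{IEEEproof}
Fix $\sigma\in\cs(\hr^{\otimes l})$, and let $\Omega$ be the convex hull of the states $\cn_{s^l}(\sigma)$. For each $\rho\in\cs(\hr^{\otimes l})$, the distributions $p$ on $\bS^l$ with $\cn_p(\rho)\in\Omega$ form a closed set.

Any finitely many of these sets intersect. To see this, apply symmetrizability to the corresponding states together with $\sigma$, and take the distribution assigned to $\sigma$. By compactness, a single $p$ satisfies $\cn_p(\rho)\in\Omega$ for all $\rho$.

Take any code $(\cP^l,\crr^l)$ and put $\tau_{s^l}:=\crr^l(\cn_{s^l}(\sigma))$. Let $v$ be a uniformly random unit vector in $\fr_l$. The entanglement fidelity is convex in the input state, so
\begin{align*}
F_e(\pi_{\fr_l},\crr^l\circ\cn_p\circ\cP^l)&\le\mathbb E\,\langle v,(\crr^l\circ\cn_p\circ\cP^l)(|v\rangle\langle v|)\,v\rangle\\
&\le\mathbb E\max_{s^l}\langle v,\tau_{s^l}v\rangle .
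\end{align*}

The mean of $|v\rangle\langle v|^{\otimes l}$ is the normalized projection onto the symmetric subspace. Therefore every state $\tau$ satisfies
\[ \mathbb E\,\langle v,\tau v\rangle^l\le\binom{k_l+l-1}{l}^{-1}\le(l/k_l)^l . \]
It follows that
\[ \mathbb E\max_{s^l}\langle v,\tau_{s^l}v\rangle\le\Big(\sum_{s^l}\mathbb E\,\langle v,\tau_{s^l}v\rangle^l\Big)^{1/l}\le\frac{l|\bS|}{k_l}. \]

The distribution $p$ does not depend on the code, and $F_e$ is affine in the channel. Averaging over a random code proves the first claim.

So a symmetrizable AVQC has $\Ar(\fri)=0$, and then also $\Ad(\fri)=0$. For all other finite AVQCs, parts 2 and 3 of Theorem \ref{known} give $\Ad(\fri)=\Ar(\fri)$.
\end{IEEEproof}

\emph{\underline{Remark}. Together with Theorem \ref{lower-bound}, this shows that the convex hull of a finite symmetrizable AVQC contains a channel of quantum capacity zero. Under the single-letter condition of qc-symmetrizability it even contains an entanglement breaking channel \cite{abbn-isit}. We have not been able to decide whether symmetrizability implies qc-symmetrizability.}

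\end{document}
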